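# The typical number of metastable states in the modularity landscape: No transition for single spin flips and a threshold for cluster updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamoto and Kabashima estimated the mean number of local maxima of modularity in the stochastic block model. They predicted that it ceases to be exponential once the communities are strong enough, and identified this point with the detectability limit of greedy algorithms. We determine the number for a typical graph rigorously. For large average degree, whether constant or growing, it is $e^{Nf}$ with $f$ arbitrarily close to $0.1992\ldots$, uniformly in the strength of the communities. The predicted transition therefore does not occur. A transition does occur when $R$ spins may be flipped at once. At large signal-to-noise ratio $\lambda$, the exponent is unchanged for $R\ll N/\lambda$, while for $R\gg N/\lambda$ it vanishes and every local maximum is close to the planted partition.

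*Introduction*— A greedy algorithm for modularity maximization [1] stops at a partition that none of its moves can improve. Kawamoto and Kabashima [2] proposed to locate its detectability limit by counting these metastable states. Their calculation averages the count over graphs, truncates a Fourier expansion, treats the graph as regular, and follows one solution of the saddle-point equations. It gives a count $e^{Nf}$ in which $f$ reaches zero on a curve in parameter space.

Here we count the metastable states of a typical graph without these approximations. The result covers all average degrees from a large constant to order $N$ and any bounded resolution parameter. We also determine, up to constants, the size of the cluster updates needed to remove the uninformative states. The usefulness of such updates was questioned in [2].

The closest rigorous counting results concern models without a planted partition. The constant $0.1992\ldots$ was computed for the Sherrington–Kirkpatrick model in [3,4], and the mean count in that model was established in [5]. Gamarnik and Li [6] applied the second moment method to locally optimal cuts. Dandi, Gamarnik, and Zdeborová [7] used it to find stable partitions of sparse random graphs, allowing a small fraction of unstable vertices. Minzer, Sah, and Sawhney [8] made every vertex stable in $G(N,1/2)$. Both of these works rely on numerical optimization.

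For block models, Cohen-Addad et al. [9] proved that a randomly started swap algorithm succeeds at sufficiently strong signal. Bhamidi et al. [10] proved an overlap gap property for modularity with three or more groups. Neither work counts local maxima.

*Stochastic block model*— Let $N$ be a multiple of four, and split the vertices into groups $V_1,V_2$ of size $n=N/2$. Put $t_i=1$ on $V_1$ and $t_i=-1$ on $V_2$. Edges appear independently, with probability $\rho_{\rm in}$ within a group and $\rho_{\rm out}$ between groups, where $0\le\rho_{\rm out}\le\rho_{\rm in}\le1/2$. Write
$$c=\frac N2(\rho_{\rm in}+\rho_{\rm out})>0,\qquad \epsilon=\frac{\rho_{\rm out}}{\rho_{\rm in}},\qquad \theta=\frac{1-\epsilon}{1+\epsilon},\qquad \lambda=\theta\sqrt c .$$
All parameters may depend on $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

*Modularity and its metastable states*— Let $A$ be the adjacency matrix and $d=A\mathbf 1$ the degree vector. The modularity of a state $s\in\{\pm1\}^N$ is
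$$Q(s)=s^\top Bs,\qquad B=A-\alpha\,dd^\top,\qquad \alpha=\frac{\gamma}{cN}.$$
The standard resolution is $\gamma=1$. A state is *$R$-metastable* if no flip of at most $R$ spins increases $Q$, and $\mathcal N(R)$ denotes the number of such states. The metastable states of [2] are those with $R=1$, and their number is $\mathcal N_m=\mathcal N(1)$. We put $m(s)=|s\cdot t|/N$, so the fraction of correctly assigned vertices is $(1+m(s))/2$.

*Number of metastable states*— Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $x=0.50605\ldots$ solve $x=\varphi(x)/\Phi(x)$, and set
$$J=\frac{x^2}{2}-\log\Phi(x)=0.4939\ldots,\qquad f_*=\log2-J=0.1992\ldots .$$

**Theorem 1.** *For every $\eta>0$ and $\Gamma\ge1$ there is $c_0$ such that, for $c\ge c_0$ and any $\epsilon\in[0,1]$, the following hold w.h.p., simultaneously for all $\gamma\in[0,\Gamma]$.*

*(a) $e^{N(f_*-\eta)}\le\mathcal N_m\le e^{N(f_*+\eta)}$.*

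*(b) For every $\mu\in[0,1]$, at most $e^{N(f_*-\mu^2/200+\eta)}$ metastable states have $m(s)\ge\mu$.*

Thus, at large degree, all but an exponentially small fraction of the metastable states are nearly uncorrelated with $t$. This holds even when no edge joins the two groups. The case $\gamma=0$, $\epsilon=1$ counts the partitions of an Erdős–Rényi graph in which every vertex has at least half of its neighbors on its own side.

The mechanism is that a state which bisects both groups feels no mean field from the planted structure. The difficulty is to make all of its spins stable. Repairing $k$ unstable spins may create a planted field of order $\lambda k/N$ relative to the noise, and $\lambda$ can be as large as $\sqrt c$. We therefore need $k\ll N/\sqrt c$, whereas the usual Gaussian comparison has an error of order $N/\sqrt c$. We show that the leading error cancels for these states, and we retain this accuracy when passing to a high-probability statement.

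*Detectability limit of single spin flips*— For $\gamma=1$ there is an absolute constant $f_0>0$ such that $\mathcal N_m\ge e^{Nf_0}$ w.h.p., for every $c$ and $\epsilon$. For $c\ge c_0$ this follows from Theorem 1 with $\eta=0.1$. For $c<c_0$ there are w.h.p. at least $Ne^{-c_0}/2$ isolated vertices, and their spins can be changed freely in a global maximizer.

Hence the criterion $f=0$ of [2] is never met, by either the typical or the mean count. The saddle-point equations of [2] always have the solution $\tilde F_1=\tilde G_1=0$, $\hat E_1=x\sqrt c$, at which $f=f_*$. Theorem 1 shows that this solution gives the count at large degree. The curve in [2] belongs to a different solution.

*Detectability limit of cluster updates*— The landscape does become simple when the moves are large enough.

**Theorem 2.** *Let $\gamma=1$.*

*(a) For every $\eta>0$ there are $\delta>0$ and $c_0$ with the following property. If $c\ge c_0$ and $R=\delta N/(1+\lambda)$, then w.h.p. at least $e^{N(f_*-\eta)}$ states are $R$-metastable and have $m(s)\le 2R/N\le\eta$.*

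*(b) There is an absolute constant $C$ such that, if $c\ge2$ and $\lambda>0$, then w.h.p., for all integers $1\le R\le N$, every $R$-metastable state satisfies*
$$1-m(s)\le C\sqrt{N/(\lambda R)}.$$

Together with Theorem 1, this gives, for $\lambda\to\infty$ and $1\le R\le N$,
$$\frac1N\log\mathcal N(R)\longrightarrow\begin{cases}f_*&\text{if }\lambda R/N\to0,\\ 0&\text{if }\lambda R/N\to\infty,\end{cases}$$
in probability. In the second case, greedy search over all moves of at most $R$ spins recovers all but $o(N)$ labels from every initial state. In the first case it has exponentially many uninformative traps.

*Discussion*— The exponential growth rate of the number of metastable states carries no information about detectability at large degree. It is the same for a structureless graph as at the strong signals considered in [9]. What the landscape does determine is whether greedy search succeeds from every start, and the threshold for this is $\lambda R\asymp N$.

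Our theorems do not describe the path taken from a random start, so they do not conflict with the simulations in [2]. The exact exponent at a fixed finite $c$ also remains open.

---

# Supplemental Material

## I. Comparison with a Gaussian model

Put
$$\sigma^2=\frac N2\big[\rho_{\rm in}(1-\rho_{\rm in})+\rho_{\rm out}(1-\rho_{\rm out})\big]\in[c/2,c],\qquad W=\frac{A-\mathbb EA}{\sigma}.$$
The mean is
$$\mathbb EA=\frac cN(\mathbf 1\mathbf 1^\top+\theta tt^\top)-\rho_{\rm in}\mathrm{Id}.\tag{S1}$$
For $i\ne j$ the variance of $W_{ij}$ is $S_{ij}$, where $S=(\mathbf 1\mathbf 1^\top+\vartheta tt^\top)/N$ for some $\vartheta\in[0,1]$. Thus $0\preceq S\preceq P$, where $P=(\mathbf 1\mathbf 1^\top+tt^\top)/N$ averages over each group.

For $c\ge2$, w.h.p.,
$$\|d-c\mathbf 1\|^2\le2cN,\qquad \max_i d_i\le2c+\log^2N.\tag{S2}$$
The first quantity has mean at most $cN$ and variance $O(c^2N)$, and the second bound follows from Chernoff's inequality. We also use that at most $2^ne^{-nI(m)}$ sign vectors of length $n$ have mean $m$, where
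$$I(m)=\sum_\pm\frac{1\pm m}2\log(1\pm m)\ge\frac{m^2}2+\frac{m^4}{12}+\frac{m^6}{30}.$$

In the *Gaussian model*, with expectation $\mathbb E_0$, the matrix $W$ is symmetric with independent centered Gaussian entries. Their variances are $S_{ij}$ off the diagonal and $2S_{ii}$ on it. In this model
$$\mathrm{Cov}\big((Wv)_i,(Wv')_j\big)=\delta_{ij}\sum_kS_{ik}v_kv'_k+S_{ij}v'_iv_j.\tag{S3}$$
For states $s,s'$, put $X_i=s_i(Ws)_i$, $Y_i=s'_i(Ws')_i$, and $z_i=s_is_i'$. Then (S3) gives
$$\mathrm{Cov}(X)=\mathrm{Cov}(Y)=\mathrm{Id}+S,\qquad \mathrm{Cov}(X_i,Y_j)=\delta_{ij}z_i(Sz)_i+S_{ij}z_iz_j.\tag{S4}$$

A state is *balanced* if its sum over each group is zero. A function is *$L$-smooth* if its partial derivatives of each order $k\ge1$ are $O_k(L^k)$. Part (a) of the next lemma is Lindeberg's comparison, which is also used in [7]. Part (b) is the improvement that we need.

**Lemma 1.** *Let $1\le L\le\sigma$, let $v,v'$ have bounded entries, and let $F=\exp\sum_if_i((Wv)_i,(Wv')_i)$ with uniformly $L$-smooth $f_i$.*

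*(a) $|\log\mathbb EF-\log\mathbb E_0F|\le CL^3N/\sigma$.*

*(b) If $F=\exp\sum_if(X_i,Y_i)$ with $s,s'$ balanced, the bound improves to $CL^9N/\sigma^2$.*

*Proof.* Take each entry of $W$ independently from the graph with probability $p$, and from the Gaussian model otherwise. Write $\mathbb E_p$ for the expectation and $\langle\cdot\rangle_p=\mathbb E_p[\,\cdot\,F]/\mathbb E_pF$.

As a function of one entry $y=W_{ij}=W_{ji}$, we have $|F^{(k)}(y)|\le CL^kF(y)$ and $|\log F(y)-\log F(0)|\le CL|y|$. Under both laws,
$$\mathbb E\,|y|e^{CL|y|}=O(N^{-1/2}),\qquad \mathbb E\,y^4e^{CL|y|}=O\big(1/(N\sigma^2)\big).$$
Off the diagonal the first two moments agree. The third moment is zero in the Gaussian model and $(\kappa+\kappa't_it_j)/(N\sigma)$ in the graph, with $\kappa,\kappa'$ bounded.

The derivative of $\mathbb E_pF$ is the sum, over entries, of the differences between the two laws. Expand each difference to third order at $y=0$. Then replace $F'''(0)$ by the average of $F'''(y)$, which changes it by $O(L^4N^{-1/2})F(0)$. Each diagonal entry contributes $O(L^2/N)F(0)$. Since $\sigma^2\le N$, we obtain
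$$\frac{d}{dp}\log\mathbb E_pF=\sum_{i<j}\frac{\kappa+\kappa't_it_j}{6N\sigma}\Big\langle\frac{\partial_{ij}^3F}{F}\Big\rangle_p+O\Big(\frac{L^4N}{\sigma^2}\Big).\tag{S5}$$
This proves (a).

In case (b),
$$\partial_{ij}=s_is_j\big[\partial_{X_i}+\partial_{X_j}+z_iz_j(\partial_{Y_i}+\partial_{Y_j})\big].$$
Hence the sum in (S5) consists of a bounded number of terms of the form
$$O\Big(\frac{L^3}{N\sigma}\Big)\big(\langle UU'\rangle_p+O(N)\big).$$
Here $U$ and $U'$ each have the form $\sum_is_iu_i$, where $u_i=u(t_i,z_i,X_i,Y_i)$ is bounded and $L$-smooth in $(X_i,Y_i)$.

Since both states are balanced, $s$ sums to zero on each set of vertices with given $(t_i,z_i)$. We can therefore pair every vertex $i$ with a vertex $i^*$ that has the same $t,z$ and the opposite $s$. By (S4), exchanging $(X_i,Y_i)$ with $(X_{i^*},Y_{i^*})$ preserves the Gaussian law. It also preserves $F$. Consequently
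$$\big\langle e^{\pm U/\sqrt\sigma}\big\rangle_0=\Big\langle\prod_{\{i,i^*\}}\cosh\frac{u_i-u_{i^*}}{\sqrt\sigma}\Big\rangle_0\le e^{CN/\sigma}.$$
The proof of (a) compares every $\mathbb E_p$ with $\mathbb E_0$. Applying it to $F$ and to $Fe^{\pm U/\sqrt\sigma}$ gives $\langle e^{|U|/\sqrt\sigma}\rangle_p\le2e^{CL^3N/\sigma}$. Thus $\langle U^2\rangle_p\le CL^6N^2/\sigma$, and likewise for $U'$. By Cauchy–Schwarz, (S5) is $O(L^9N/\sigma^2)$. ∎

**Lemma 2.** *Let $\log F$ be $N$-Lipschitz. Let $\Sigma\preceq\Sigma'$ be covariance matrices whose difference has bounded rank and norm. Then the centered Gaussian expectations satisfy $\mathbb E_\Sigma F\le N^{C}\,\mathbb E_{\Sigma'}F$.*

*Proof.* The second vector is the first plus an independent Gaussian vector of covariance $\Sigma'-\Sigma$. With probability at least $N^{-C}$ the added vector has norm at most $1/N$. It then changes $\log F$ by at most one. ∎

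## II. Upper bound on the number of metastable states

**Lemma 3.** *For all real $y$ and all $b\ge0$,*
$$\log\Phi(y)\le by-\frac{b^2}2-J+J\Big(1-\frac bx\Big)^2.$$

*Proof.* The function $\psi=\varphi/\Phi$ is a decreasing convex bijection from $\mathbb R$ to $(0,\infty)$ [11]. Put $G(b)=\sup_y[\log\Phi(y)-by]+b^2/2$. Then $G'(b)=b-\psi^{-1}(b)$ is concave and vanishes at $x$. Moreover, $G(x)=-J$ and $G(0+)=G(0)=0$. By concavity of $G'$, the ratio
$$\frac{G(b)+J}{(b-x)^2}=\int_0^1\frac{G'(x+p(b-x))}{b-x}\,dp$$
is nonincreasing in $b$. It is therefore at most $J/x^2$. ∎

A state $s$ is metastable exactly when $s_i\big(A(s-u\mathbf 1)\big)_i+\alpha d_i^2\ge0$ for all $i$, where $u=\alpha\,d\cdot s$. On the event (S2), $|u|\le2\Gamma$ and $\alpha d_i^2\le5\Gamma$ for large $N$.

Round $u$ to a multiple of $N^{-2}$ and set $v=s-u\mathbf 1$. By (S1), $(\mathbb EA\,v)_i=\sigma\mu_a+O(1)$ on $V_a$, where $\mu_a$ depends only on $(s,u)$. For any fixed $\tau>0$ and large $c$, metastability therefore implies
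$$s_i\big((Wv)_i+\mu_a\big)\ge-\tau\qquad(i\in V_a,\ a=1,2).\tag{S6}$$
Let $m_a$ be the mean of $s$ on $V_a$. We claim that, for small $\tau$ and large $c$, every fixed pair $(s,u)$ satisfies
$$\mathbb P\big(\text{(S6) holds}\big)\le\exp\Big[-nJ\sum_a(1-m_a^2)+\eta N\Big].\tag{S7}$$

Discard the constraints of any group with $1-m_a^2<\eta/2$, since its term in (S7) is absorbed by $\eta N$. Bound each remaining indicator by a smooth monotone function that equals $1$ above $-\tau$ and equals $\tau$ below $-2\tau$. By Lemma 1(a), passing to the Gaussian model costs a factor $e^{O_\tau(N/\sigma)}$.

Let $v_a$ be the restriction of $v$ to $V_a$, and put
$$\nu_a^2=\frac{\|v_a\|^2}n=1-2um_a+u^2\ge1-m_a^2,\qquad \sigma_a^2=\sum_jS_{ij}v_j^2\ge\frac{\nu_a^2}2\quad(i\in V_a).$$
On the remaining groups,
$$(S_{ij}v_iv_j)_{ij}\preceq\bigoplus_a\frac{\sigma_a^2\,v_av_a^\top}{\|v_a\|^2}.$$
This follows from $2y_1y_2\le y_1^2\|v_2\|^2/\|v_1\|^2+y_2^2\|v_1\|^2/\|v_2\|^2$, applied to the inner products $y_a$ of a test vector with $v_a$.

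By (S3) and Lemma 2, we may thus treat the groups as independent, with
$$(Wv)_i=\sigma_a(g_i+yv_i/\nu_a).$$
Here the $g_i$ are standard normal, $y$ is centered normal with variance $1/n$, and all are independent.

Fix a group, drop its index on $m,\nu,\mu$, and put $\pi_\pm=(1\pm m)/2\ge\eta/8$. Given $y$, a vertex with $s_i=\pm1$ contributes at most $\Phi(y_\pm)+\tau'$, where
$$y_\pm=\pm\frac{\mu}{\sigma_a}+\frac{y(1\mp u)}{\nu},\qquad \tau'=\tau+\frac\tau{\sigma_a}.$$
If either $\Phi(y_\pm)$ is below $\sqrt{\tau'}$, the product over the group is at most $e^{-n}$ for small $\tau$. Otherwise it is at most $\exp\big[n\sum_\pm\pi_\pm\log\Phi(y_\pm)+n\sqrt{\tau'}\big]$.

Apply Lemma 3 to $y_\pm$ with $b=x(1\mp m)$. Because $y_++y_-=2y/\nu$, the field $\mu$ cancels:
$$\sum_\pm\pi_\pm\log\Phi(y_\pm)\le(1-m^2)\Big(\frac{xy}\nu-\frac{x^2}2-J\Big).$$
Since $\nu^2\ge1-m^2$, the average of $e^{n(1-m^2)xy/\nu}$ is at most $e^{n(1-m^2)x^2/2}$. The group therefore contributes at most $2e^{-nJ(1-m^2)+n\sqrt{\tau'}}$. This proves (S7).

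Now sum (S7) over the $O(N^2)$ values of $u$ and over the states with given $(m_1,m_2)$. The expected number of these states that satisfy (S6) for some $u$ is at most
$$O(N^2)\exp\Big[Nf_*-n\big(\tfrac12-J\big)(m_1^2+m_2^2)+\eta N\Big].$$
Here $\frac12-J>\frac1{200}$ and $n(m_1^2+m_2^2)\ge Nm(s)^2$. Apply Markov's inequality to each of the $O(N^2)$ pairs $(m_1,m_2)$, and rename $\eta$. This proves Theorem 1(b) and the upper bound in Theorem 1(a). The events (S6) do not involve $\gamma$, so the bounds hold for all $\gamma\in[0,\Gamma]$ at once. ∎

## III. Lower bound on the number of metastable states

We prove the following statement, which contains Theorem 2(a) and the lower bound in Theorem 1(a).

**Proposition.** *For $\eta>0$ and $\Gamma\ge1$ there are $\delta\in(0,\eta/2)$ and $c_0$ such that the following holds w.h.p. when $c\ge c_0$. For every $\gamma\in[0,\Gamma]$, put*
$$\Lambda=1+\lambda+(1-\gamma)_+\sqrt c,\qquad R=\delta N/\Lambda.$$
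*Then $R\ge1$, and at least $e^{N(f_*-\eta)}$ states are $R$-metastable and lie within Hamming distance $R$ of a balanced state.*

We first choose a small $h>0$, then a small $\delta$, and finally a large $c_0$. Set
$$\beta=c^{1/40},\qquad K=Nc^{-3/4},\qquad h_1=\frac h{6\Gamma},\qquad w(y)=\frac1{1+e^{-\beta(y-5h)}}.$$
The function $\log w$ is concave and $\beta$-smooth. The notation $o(K)$ refers to $c\to\infty$, uniformly in $N\ge2c$. Since $K\ge N^{1/4}$, the errors in Lemma 1(b), with $L=\beta$, and in Lemma 2 are factors $e^{o(K)}$.

As in [7,8], we count states with a positive stability margin and later spend the margin to reach high probability. The use of log-concavity in the second moment goes back to [6,8].

### A. Two moments

Define
$$Z=\sum_{s\text{ balanced}}\prod_iw(X_i).$$
For standard normal variables $g,g'$ with correlation $r$, put
$$\Psi(y)=\mathbb E\,w(y+g),\qquad \Psi_2(y,y';r)=\mathbb E\,w(y+g)w(y'+g').$$
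Both are log-concave in the $y$ variables, because marginals of log-concave functions are log-concave [12]. Let $x_w$ be the minimizer of $y^2/2-\log\Psi(y)$, and let $J_w$ be the minimum. As $h\to0$ and $\beta\to\infty$, we have $x_w\to x$ and $J_w\to J$. Write $\mathcal Z=2^Ne^{-NJ_w}$.

In the Gaussian model, $X=g+\xi$, where $g$ is a standard normal vector and $\xi=\xi_0\mathbf 1+\xi_1t$ is independent of $g$. The variables $\xi_0,\xi_1$ are independent, with variances $1/N$ and $\vartheta/N$. Restricting to $\xi_0\ge x_w+1/N$ and $|\xi_1|\le1/N$ gives $\mathbb E_0\prod_iw(X_i)\ge N^{-C}e^{-NJ_w}$. There are at least $2^NN^{-C}$ balanced states, so Lemma 1(b) yields
$$\mathbb EZ\ge\mathcal Ze^{-o(K)}.\tag{S8}$$

For the second moment, fix balanced $s,s'$, and let $q_a$ be the mean of $z$ on $V_a$. On $V_a$, the vector $Sz$ takes the value
$$r_a=\frac{1+\vartheta}2q_a+\frac{1-\vartheta}2q_{3-a}.\tag{S9}$$
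Write $S^z=(z_iS_{ij}z_j)$, and define $P^z$ likewise. Then
$$\begin{pmatrix}S&S^z\\S^z&S\end{pmatrix}\preceq\begin{pmatrix}P&0\\0&P\end{pmatrix}+\frac12\begin{pmatrix}P^z&P^z\\P^z&P^z\end{pmatrix}.$$
By (S4) and Lemma 2, we may treat the groups as independent, with
$$X_i=g_i+y+z_i\zeta,\qquad Y_i=g_i'+y'+z_i\zeta\qquad(i\in V_a).$$
The standard normal pairs $(g_i,g'_i)$ are independent and have correlation $z_ir_a$. The variables $y,y',\zeta$ are independent of them and of each other, with variances $1/n$, $1/n$, and $1/(2n)$.

Define
$$D(r)=\frac{\Psi_2(x_w,x_w;r)}{\Psi(x_w)^2},\qquad M(r)=\frac{\partial_1\log\Psi_2(x_w,x_w;r)}{x_w},$$
so that $D(0)=M(0)=1$. Log-concavity gives the tangent bound
$$\Psi_2(y,y';r)\le\Psi(x_w)^2D(r)\,e^{x_wM(r)(y+y'-2x_w)}.$$
Multiply these bounds over $V_a$ and integrate $y,y',\zeta$. The result is $e^{n[-2J_w+T(q_a,r_a)]}$, where
$$T(q,r)=\sum_\pm\Big[\frac{1\pm q}2\log D(\pm r)+\frac{x_w^2}2\big((1\pm q)M(\pm r)-1\big)^2\Big].\tag{S10}$$

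**Lemma 4.** *If $h$ is small and $\beta$ is large, then $\sum_aT(q_a,r_a)\le\sum_aI(q_a)$ for all $q_1,q_2\in[-1,1]$ and $\vartheta\in[0,1]$.*

For each $s$, at most $2^Ne^{-n\sum_aI(q_a)}$ states $s'$ have given $(q_1,q_2)$. Lemmas 1(b) and 4 therefore give
$$\mathbb EZ^2\le\mathcal Z^2e^{o(K)}.\tag{S11}$$

### B. Proof of Lemma 4

We first take the limiting weight $w=\mathbf 1_{[0,\infty)}$, for which $\Psi_2$ is the bivariate normal distribution function $\Phi_2$. Direct differentiation gives $M=H/D$, where
$$H(r)=\frac{\Phi\big(x\sqrt{(1-r)/(1+r)}\big)}{\Phi(x)},\qquad D'(r)=\frac{x^2e^{x^2r/(1+r)}}{\sqrt{1-r^2}},\qquad H'(r)=-\frac{D'(r)}{1+r}.\tag{S12}$$
We need only the following numerical values:
$$0.256<x^2<0.2562,\qquad D(1)=H(-1)=\frac1{\Phi(x)}<1.442,$$
$$D(-1)=\frac{2\Phi(x)-1}{\Phi(x)^2}>0.804,\qquad \frac{\Phi(2x)}{\Phi(x)}>1.2 .$$
The Hermite expansion gives $D(r)=1+\sum_{j\ge1}D_jr^j$ with all $D_j\ge0$. By (S12), $D_1=x^2$ and $D_2=x^4/2$. Hence $\sum_{j\ge2}D_j<0.186$ and $\sum_{j\ge3}D_j<0.154$.

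Fix one pair $(q,r)=(q_a,r_a)$. Since $T(q,r)=T(-q,-r)$, we may assume $r\ge0$. For $r=0$, inequality (S14) below is immediate. For $r>0$, write $M(\pm r)=1\mp b_\pm r$.

*Bounds on $b_+$.* By (S12), $D(r)-H(r)$ lies between $\frac32(D(r)-1)$ and $2(D(r)-1)$. Also,
$$1+x^2r\le D(r)\le1+0.257r+0.186r^2\le\frac1{1-0.32r}.$$
Since $b_+r=(D(r)-H(r))/D(r)$, it follows that $1/4\le b_+\le0.64$.

*Bounds on $b_-$.* Use the concavity of $\Phi$ on $[0,\infty)$ and the inequalities $1+r\le\sqrt{(1+r)/(1-r)}\le1/(1-r)$. They give
$$0.2r\le H(-r)-1\le\frac{x^2r}{1-r}.$$
The series for $D$ and (S12) give $0.07r\le1-D(-r)\le H(-r)-1$. As $0.804<D(-r)\le1$, we obtain $b_-\ge1/4$ and $(1-r)b_-\le0.65$. Moreover, $rb_-\le H(-1)/D(-1)-1<0.8$. Adding the last two bounds gives $b_-\le1.45$.

Put $\kappa_\pm=(1\pm q)b_\pm$. By (S9), $1-q\le2(1-r)$. The bounds above then imply
$$0\le\kappa_\pm\le1.3,\qquad 0.5\le\kappa_++\kappa_-\le2.1.\tag{S13}$$
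For the last inequality, the sum is at most $0.64+1.45$ if $q\ge0$, and at most $0.64+1.3$ if $q\le0$.

On the polygon (S13), all real $q,r$ satisfy
$$qr+0.13r^2+\frac12\sum_\pm(q-\kappa_\pm r)^2\le1.8q^2-1.4r(q-r).$$
By convexity and symmetry in $\kappa_\pm$, it suffices to check the vertices $(0,0.5)$, $(0,1.3)$, and $(0.8,1.3)$. There the right side minus the left side is, respectively,
$$0.8q^2-1.9qr+1.145r^2,\qquad 0.8q^2-1.1qr+0.425r^2,\qquad 0.8q^2-0.3qr+0.105r^2 .$$
Each of these forms has negative discriminant.

The squares in (S10) equal $(q-\kappa_\pm r)^2$. Using $\log D\le D-1$, we conclude that
$$T(q,r)\le x^2\big[1.8q^2-1.4r(q-r)\big]+r^4\sum_{j\ge4\text{ even}}D_j+|q||r|^3\sum_{j\ge3\text{ odd}}D_j.\tag{S14}$$
The linear map (S9) is symmetric and doubly stochastic, with eigenvalues $1$ and $\vartheta$. Thus $\sum_ar_a(q_a-r_a)\ge0$. By Jensen's and Hölder's inequalities, both $\sum_ar_a^4$ and $\sum_a|q_a||r_a|^3$ are at most $\sum_aq_a^4$. Therefore
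$$\sum_aT(q_a,r_a)\le\sum_a\big(0.462q_a^2+0.154q_a^4\big)\le\sum_a\Big(I(q_a)-\frac{q_a^2}{2000}\Big).\tag{S15}$$
The last step holds because $0.038-(0.154-\frac1{12})y+\frac{y^2}{30}$ decreases on $[0,1]$ to the value $1/1500$.

We now return to the smooth weight. Its $\Psi_2$ is the average of $\Phi_2(y-\ell,y'-\ell';r)$ over independent logistic variables $\ell,\ell'$ with center $5h$ and scale $1/\beta$. As $h\to0$ and $\beta\to\infty$, the functions $D$ and $M$ therefore converge in $C^2[-\frac12,\frac12]$ to those just studied.

They also converge uniformly on $[-1,1]$. For $D$, this holds because $\Phi_2$ is Lipschitz in $(y,y')$. For $M$, the concave functions $y\mapsto\log\Psi_2(y,y;r)$ converge near $x$, uniformly in $r$. The derivative of their limit is jointly continuous in $(y,r)$, so their derivatives converge uniformly too.

For both weights, $T$ is even and vanishes at the origin. The two versions of $T$ thus differ by $o(1)(q^2+r^2)$, uniformly on $[-1,1]^2$. Since $\sum_ar_a^2\le\sum_aq_a^2$, the slack in (S15) absorbs this difference. ∎

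### C. Nearly metastable states

Call a balanced state *good* if
$$\sum_i(4h-X_i)_+\le3K,\qquad\Big|\sum_is_iX_i\Big|\le h_1N.$$
We show that the other states contribute at most $\mathcal Ze^{-2K}$ to $\mathbb EZ$. We use the tangent bound $\Psi(y)\le\Psi(x_w)e^{x_w(y-x_w)}$.

For the first condition, put
$$\tilde w(y)=w(y)\big(1+e^{-\beta(y-4h)}\big)^{1/\beta}\ge w(y)e^{(4h-y)_+}.$$
Its logarithm is $\beta$-smooth. Treating $y\ge4.5h$ and $y\le4.5h$ separately shows that $\tilde w\le w+\omega$, where $\omega=4e^{-\beta h/2}$. Note that $\omega N=o(K)$.

If $y$ is centered normal with variance $1/n$, the tangent bound gives $\|\Psi(y)\|_{L^n}\le e^{-J_w}$. By Lemma 2, the relation $S\preceq P$, and Minkowski's inequality,
$$\mathbb E_0\prod_i\tilde w(X_i)\le N^C(e^{-J_w}+\omega)^N=e^{-NJ_w+o(K)}.$$
By Lemma 1(b), states that violate the first condition contribute at most $\mathcal Ze^{-3K+o(K)}$.

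For the second condition, balance gives $s\cdot\xi=s\cdot\mathbf 1=0$. Hence
$$\mathbb E_0\prod_iw(X_i)e^{\pm h_1s_iX_i}=e^{Nh_1^2/2}\,\mathbb E_0\prod_i\Psi(\xi_i\pm h_1s_i)\le e^{Nh_1^2/2-NJ_w}.$$
By Lemma 1(a), states that violate this condition contribute at most $2\mathcal Z\exp(-h_1^2N/2+C\beta^3N/\sigma)$. This is below $\mathcal Ze^{-3K}$ for large $c$.

By (S8), (S11), and the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(K)}$. The states that are not good have total weight above $\mathbb EZ/4$ with probability at most $e^{-2K+o(K)}$. Each state has weight at most one. Therefore the event
$$\mathcal E=\{\text{there are at least }\mathcal Ze^{-K}\text{ good states}\}$$
has probability at least $e^{-K}$.

### D. Passing to high probability

We use Marton's coupling method [13], with a cost that permits $h_1\sigma$ free edge changes at every vertex. For two graphs, let $\Delta_i$ be the number of pairs containing $i$ on which they differ. Constants $C_h$ depend only on $h$ and $\Gamma$.

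**Lemma 5.** *If events $\mathcal E$ and $\mathcal F$ both have probability at least $e^{-K}$, then some graph in $\mathcal E$ and some graph in $\mathcal F$ satisfy*
$$\sum_i(\Delta_i/\sigma-h_1)_+\le C_hK.$$

*Proof.* Generate a graph conditioned on $\mathcal E$ and an unconditioned graph, one vertex pair $e$ at a time. Let $p'_e$ and $p_e$ be their edge probabilities given the past. Couple the two choices so that they differ with probability $|p_e'-p_e|$.

Let $k_e$ be the relative entropy of Bernoulli$(p_e')$ with respect to Bernoulli$(p_e)$. The chain rule gives $\mathbb E\sum_ek_e=-\log\mathbb P(\mathcal E)\le K$. Since $k_e\ge(\sqrt{p'_e}-\sqrt{p_e})^2$, for every $b>0$,
$$\bar\Delta_i:=\sum_{e\ni i}|p_e'-p_e|\le\sum_{e\ni i}\big(2\sqrt{p_ek_e}+k_e\big)\le bc+(1+b^{-1})\sum_{e\ni i}k_e.$$
Conditioning step by step gives $\mathbb E\exp(\Delta_i-2\bar\Delta_i)\le1$. Hence $\mathbb E(\Delta_i-2\bar\Delta_i-y)_+\le e^{-y}$. Taking $b=h_1\sigma/(8c)$ and $y=h_1\sigma/4$, we obtain
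$$\mathbb E\sum_i(\Delta_i-h_1\sigma/2)_+\le Ne^{-h_1\sigma/4}+4(1+b^{-1})K\le C_h\sigma K.$$
Do the same for $\mathcal F$, and glue the two couplings along the unconditioned graph. The triangle inequality for $\Delta_i$ bounds the expected cost between the two conditioned graphs, so some pair satisfies the bound. ∎

Let $\mathcal F$ be the set of graphs that have no such partner in $\mathcal E$. Lemma 5 forces $\mathbb P(\mathcal F)<e^{-K}$. Passing to a partner changes $X_i$ by at most $\Delta_i/\sigma$, for every state. Thus w.h.p. at least $\mathcal Ze^{-K}$ balanced states satisfy
$$\sum_i(3h-X_i)_+\le C_hK,\qquad\Big|\sum_is_iX_i\Big|\le3h_1N.\tag{S16}$$

### E. Exactly metastable states

We show that a barrier surrounds each state satisfying (S16). The view of states with a margin as wells is familiar from spin glasses; see [14].

First, w.h.p. every $v\in\{0,\pm1\}^N$ with support size $k\in[K,2\delta N]$ satisfies
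$$v^\top Wv\le hk/2.\tag{S17}$$
Indeed, $v^\top Wv$ has variance at most $4k^2/N$, and its independent summands are bounded by $2/\sigma$. By Bernstein's inequality, (S17) fails for a given $v$ with probability at most $\exp[-C^{-1}\min(h^2N,h\sigma k)]$. The logarithm of the number of such $v$ is at most
$$k\log(2eN/k)\le\min\{2\delta N\log(e/\delta),\ k\log(2ec)\}.$$
A union bound proves (S17) for small $\delta$ and large $c$.

Assume (S2) and (S17), and let $s$ be balanced and satisfy (S16). Since $\Lambda\le3\sqrt c$, we have $R/K\ge\delta c^{1/4}/3$, which is large. In particular $R\ge1$. Let $v$ be the restriction of $s$ to any set $U$ of size $k\in[R,2R]$. Flipping $U$ changes the modularity by
$$Q(s-2v)-Q(s)=4\big(v^\top Bv-v^\top Bs\big).\tag{S18}$$

By (S1) and balance, $\mathbb EA\,s=-\rho_{\rm in}s$ and $d\cdot s=\sigma\sum_is_iX_i$. By (S2),
$$|d\cdot v-c\,\mathbf 1\cdot v|\le\sqrt{2cNk}\le ck.$$
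It follows that $\alpha|d\cdot v||d\cdot s|\le6\Gamma h_1\sigma k=h\sigma k$. For large $c$, therefore,
$$\frac{v^\top Bs}\sigma\ge3hk-C_hK-\frac k\sigma-hk\ge hk.$$
On the other hand, $(d\cdot v)^2\ge c^2(\mathbf 1\cdot v)^2-2ck\sqrt{2cNk}$. Together with (S1) and (S17), this gives
$$\frac{v^\top Bv}\sigma\le v^\top Wv+\frac{2\Lambda k^2}N+4\Gamma k\sqrt{\frac kN}\le\Big(\frac h2+4\delta+6\Gamma\sqrt\delta\Big)k<hk$$
for small $\delta$. By (S18), every state at distance between $R$ and $2R$ from $s$ has smaller modularity than $s$.

A maximizer of $Q$ over the ball of radius $2R$ around $s$ thus lies within distance $R$ of $s$. It is consequently $R$-metastable. Each state arises in this way from at most $(e/\delta)^{\delta N}$ choices of $s$. We obtain at least
$$2^Ne^{-NJ_w-K}(e/\delta)^{-\delta N}\ge e^{N(f_*-\eta)}$$
distinct states when $h,\delta$ are small and $c$ is large. None of the events used involves $\gamma$. This proves the Proposition. ∎

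## IV. Large cluster updates

We prove Theorem 2(b). Let $B^\circ$ be $B$ with its diagonal removed. Identity (S18) remains true with $B^\circ$ in place of $B$. W.h.p., all $y,y'\in\{0,\pm1\}^N$ satisfy
$$\Big|y^\top B^\circ y'-\frac{c\theta}N(t\cdot y)(t\cdot y')\Big|\le C\sqrt c\,N.\tag{S19}$$
Indeed, $|y^\top(A-\mathbb EA)y'|\le C\sqrt cN$ by Bernstein's inequality and a union bound over $9^N$ pairs. By (S2),
$$\frac{(d\cdot y)(d\cdot y')}{cN}=\frac cN(\mathbf 1\cdot y)(\mathbf 1\cdot y')+O(\sqrt cN),$$
which cancels the first term of (S1). The diagonal terms contribute $O(c)$.

Let $s$ be $R$-metastable, with its sign chosen so that $s\cdot t\ge0$. Let $v$ be its restriction to $U=\{i:s_i\ne t_i\}$, and put $\ell=|U|=N(1-m(s))/2$. If $\ell\le1$ or $R=1$, the claim follows from $\lambda\le\sqrt N$. Otherwise let $k=\min(R,\ell)\ge2$.

No flip of a $k$-element subset of $U$ increases $Q$. Averaging (S18) over these subsets gives
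$$\frac{k-1}{\ell-1}\,v^\top B^\circ v\le v^\top B^\circ s.$$
Since $t\cdot v=-\ell$ and $t\cdot s\ge0$, (S19) shows that
$$v^\top B^\circ s\le C\sqrt cN,\qquad v^\top B^\circ v\ge\frac{c\theta\ell^2}N-C\sqrt cN.$$
Hence $\lambda k\ell\le4CN^2$. Finally, $k\ge R\ell/N$, and so
$$\Big(\frac\ell N\Big)^2\le\frac{4CN}{\lambda R}.$$
This proves Theorem 2(b). ∎
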